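# Online Regret Bounds for Satisficing in Multichain and Countable MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hajiabolhassan and Ortner showed that regret with respect to a satisfaction level $\sigma<\rho^*$ can be kept bounded in a finite communicating Markov decision process (MDP) with known state space. They asked for an algorithm that works without being given the state space. We provide one, and it does not need communication either. Its expected $\sigma$-regret is bounded in every finite MDP in which $\sigma$ can be exceeded from every state, and the leading term of the bound is optimal up to logarithms.

We then obtain bounded $\sigma$-regret in every countable MDP with a reset action and $\rho^*>\sigma$. Here the bound depends only on the neighborhood of the initial state that is needed to exceed $\sigma$. Lower bounds show that the reset action cannot simply be omitted, and that the worst-case diameter cannot be replaced by the diameter when the state space is unknown.

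**Key words:** reinforcement learning, Markov decision process, satisficing, regret

## 1. Introduction

A learner that aims at optimal behavior needs a forgiving and small environment. A single irreversible decision may put the optimum out of reach, and any unvisited state may hide a better policy. Neither difficulty should trouble a learner that only wants average reward above a level $\sigma$. It can afford an irreversible decision as long as $\sigma$ stays attainable, and it can ignore remote states if a good enough policy exists nearby.

The existing theory does not capture this. The main result of Hajiabolhassan and Ortner [10, Theorem 2] concerns communicating MDPs with a known set of $S$ states and $A$ actions. For $\Delta_*:=\rho^*-\sigma>0$, it bounds the expected $\sigma$-regret by

$$\tilde O\left(\frac{AS^2D^{7/2}}{\Delta_*^2}+\frac{\Delta_*^{2S-2}A^2}{D^{S-5/2}S^{S-3}}+\frac{\Delta^{+}AS^2D_W^3}{(\Delta^{-})^2}\right).\tag{1}$$

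Here $D$ is the diameter, $D_W$ is the worst-case diameter, and $\Delta^-$ and $\Delta^+$ are the smallest and largest positive gaps of a policy below $\sigma$. The conclusion of [10] asks for an algorithm that uses only the states it has discovered. This paper answers that question and extends the theorem to multichain and countable MDPs.

After some preliminaries in Section 2, Section 3 presents the algorithm SAT-CREDIT, whose only inputs are $\sigma$ and the action set. Section 4 shows that its $\sigma$-regret is bounded in every finite MDP whose optimal average reward exceeds $\sigma$ at each state. Apart from the case of equality, no weaker condition gives bounded regret from all initial states. In the communicating case, (1) improves to $\tilde O(DSA/\Delta_*+S^2AD_W)$.

Section 5 treats countable MDPs with a reset action. Suppose that $\sigma+\Delta$ is attainable within distance $L$ of the initial state, and that $n$ states lie within a slightly larger distance. Then the regret is $\tilde O(nAL/\Delta+n^2AL^3)$ if policies may reset at random, and $\tilde O(n^4AL^3/\Delta^2)$ with deterministic policies. The algorithms know none of $L$, $n$ and $\Delta$, and all of $S$, $D$ and $D_W$ may be infinite.

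### 1.1. Related Work

Bounded regret given a reference level was first studied for bandits [5, 14]. Feng, Ma and Zhu [9] obtained bandit bounds that involve only the margin above $\sigma$, together with a lower bound of order $A/\Delta_*$. Our outer loop, which starts a larger round whenever a running test fails, follows their scheme. To our knowledge, (1) is the best published bound on the $\sigma$-regret in MDPs.

Minimax optimal bounds on the classic regret are known for finite weakly communicating MDPs [2, 17]. These bounds grow with the horizon, and no sublinear bound is possible in general multichain MDPs. Zurek and Chen [18] compete with suboptimal policies of small bias span, given a generative model. Chen, Pacchiano and Zhang [8] remove knowledge of the state space in finite episodic problems.

Our notion of a neighborhood is the set of incrementally controllable states of Lim and Auer [13]. How to discover this set is known [13, 16, 7]. We include a simple version of these methods for completeness and claim no novelty for it.

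Several other tools are borrowed. Credit functions are an analogue, in expectation, of the progress measures for energy games [4]. The confidence bound is the empirical likelihood bound of [11, 6]. Doubling episodes come from [12], and capping the number of samples comes from [3]. Splitting the estimation error around a fixed function, and then bounding the accumulated variances, is a standard technique [1, 17].

### 1.2. Setting and Notation

An MDP $M$ has a countable state space $\mathcal S$ and a set $\mathcal A$ of $A$ actions. Rewards lie in $[0,1]$ and have means $r(s,a)$. We write $p_{s,a}\varphi=\sum_{s'}p(s'|s,a)\varphi(s')$ and $x_+=\max\{x,0\}$. The learner knows $\mathcal A$ and $\sigma\in(0,1)$. It observes states as labels, and its policies prescribe actions also at labels it has not yet seen.

The gain $\rho_\pi(s)$ is the upper limit of the expected average reward of $\pi$ started in $s$, and $\rho^*(s)$ is the supremum of the gain over all strategies. Policies are stationary and deterministic unless stated otherwise. We use basic facts on finite MDPs from [15].

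In a finite communicating MDP with $S\ge2$, the diameter $D$ is the largest optimal expected travel time between two states. The worst-case diameter $D_W\geq D$ is the largest finite expected travel time between two states under any policy. For general finite MDPs we use the following two parameters instead.

**Definition 1.** A function $u:\mathcal S\to[0,\infty)$ is a *credit function* for the level $g$ if every state $s$ has an action $a$ with
$$g-r(s,a)+p_{s,a}u\le u(s).$$
The *credit* $H(g)$ is the least $H\ge1$ such that some credit function for $g$ has values in $[0,H]$. It is $\infty$ if there is none.

Thus $u(s)$ is a reserve from which one can pay $g$ per step, in expectation, forever. Clearly $H(g)$ is nondecreasing in $g$. Considering a minimizer of $u$ shows that $H(g)<\infty$ implies $g\le1$.

**Definition 2.** Let $W(\pi)$ be the least $w$ for which some set $Z$, containing exactly one state of each recurrent class of $\pi$, is reached by $\pi$ from every state within $w$ expected steps. The *absorption time* is $W=\max_\pi W(\pi)$.

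#### 1.2.1. The σ-regret

If the learner follows the policy $\pi_t$ at step $t$, it is charged $(\sigma-\rho_{\pi_t}(s_t))_+$. As in [10], a step spent in an auxiliary routine is charged $1$. The $\sigma$-regret $R^\sigma$ is the sum of the charges over *all* steps, so it bounds the regret at every horizon.

This is the definition of [10] with each step counted as an episode. For policies whose gain does not depend on the state, the division into episodes makes no difference.

## 2. Preliminaries

### 2.1. Credit and Absorption Time

**Lemma 1.** *Let $M$ be finite.*

1. *If $g<\min_s\rho^*(s)$, then $H(g)<\infty$.*
2. *Let $\rho^*$ be constant, and let $h$ solve $\rho^*+h(s)=\max_a\{r(s,a)+p_{s,a}h\}$. Then $\max h-h$ is a credit function for $\rho^*$. Further, $h(s')-h(s)$ is at most the expected travel time from $s$ to $s'$ under any strategy.*
3. *If $M$ is communicating and $S\ge 2$, then $H(\rho^*)\le D$ and $W\le SD_W$.*

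*Proof.* 1. The optimal discounted values satisfy $(1-\gamma)V_\gamma\to\rho^*$ as $\gamma\to1$. Choose $\gamma$ with $(1-\gamma)V_\gamma\ge g$ at all states. An optimal action gives $V_\gamma(s)=r(s,a)+\gamma p_{s,a}V_\gamma\le r(s,a)+p_{s,a}V_\gamma-g$. Hence $\max V_\gamma-V_\gamma$ is a credit function.

2. The first claim is immediate. The second follows by optional stopping, since $h(s_t)-t$ is a supermartingale under every strategy.

3. Part 2 gives $H(\rho^*)\le D$. Let $\mathcal C$ be a transient communicating class of a policy $\pi$, and let $y\notin\mathcal C$ be a possible successor of a state of $\mathcal C$ under $\pi$. Change $\pi$ outside $\mathcal C$ so that it leads to $\mathcal C$. Then $y$ is reachable from all states, so its expected hitting time is finite and therefore at most $D_W$. Consequently $\pi$ leaves $\mathcal C$ within $D_W$ expected steps. In a recurrent class, $\pi$ reaches any chosen state within $D_W$ expected steps. There are at most $S$ classes, and each is entered at most once. ∎

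The next lemma bounds the $\sigma$-regret by a quantity the learner can observe. It is the reason why $\Delta^-$ does not appear in our bounds.

**Lemma 2.** *If $\pi$ is followed in a finite MDP up to a bounded stopping time $\tau$, then*
$$\mathbb E\sum_{t\le\tau}(\sigma-\rho_\pi(s_t))_+\le\mathbb E\Big(\sum_{t\le\tau}(\sigma-r_t)\Big)_++3W(\pi).$$

*Proof.* Let $\zeta$ be the number of steps taken before the set $Z$ of Definition 2 is reached. Let $\rho$ be the gain of the class entered, and let $E=\{\zeta<\tau,\ \rho<\sigma\}$. The left-hand side is at most $\mathbb E\zeta+\mathbb E[\mathbb 1_E(\tau-\zeta)(\sigma-\rho)]$. On $E$,
$$(\tau-\zeta)(\sigma-\rho)\le\Big(\sum_{t\le\tau}(\sigma-r_t)\Big)_++\zeta+\sum_{\zeta<t\le\tau}(r_t-\rho).$$
On the class, let $h(s)$ be the expected sum of $r_t-\rho$ from $s$ until $Z$ is reached. Then $h$ solves the Poisson equation, vanishes on $Z$, and satisfies $|h|\le W(\pi)$. The event $E$ is decided after $\zeta$ steps. By optional stopping, the last sum has conditional expectation at most $W(\pi)$. Finally, $\mathbb E\zeta\le W(\pi)$. ∎

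### 2.2. A Lower Confidence Bound

For a parameter $\iota\ge1$ and numbers $x_1,\dots,x_N\ge0$, define
$$\operatorname{lcb}(x)=\inf\Big\{\frac1N\sum_iw_ix_i:\ w_i>0,\ \sum_iw_i\le N,\ \sum_i\log w_i\ge-\iota\Big\},$$
with $\operatorname{lcb}=0$ if $N=0$. This bound is nondecreasing in every $x_i$ and does not use an upper bound on the data. Appendix A proves the following properties.

**Lemma 3.** *Let $N\ge1$.*

1. *If $X_1,\dots,X_N\ge0$ are i.i.d. and bounded, then $\mathbb P(\operatorname{lcb}(X)>\mathbb EX_1)\le \mathrm e(N+1)\mathrm e^{-\iota}$.*
2. *If $x_1,\dots,x_N,\mu\in[0,b]$ and $0<\theta\le 1/(2b)$, then*
$$\operatorname{lcb}(x)\ge\mu+\frac1N\sum_i\big[(x_i-\mu)-\theta(x_i-\mu)^2\big]-\frac{2\iota}{\theta N}.$$

## 3. Algorithm SAT-CREDIT

SAT-CREDIT makes a sequence of attempts, each with a margin $\varepsilon$ and a budget $B$. An attempt learns the smallest credit function for the level $\sigma+\varepsilon$ from below. It is abandoned when the deficits of its episodes exceed the budget.

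**Algorithm 1: SAT-CREDIT**

For phases $j=1,2,\dots$ and each $\varepsilon\in\{2^{-1},\dots,2^{-j}\}$ with $\sigma+\varepsilon\le1$, run ATTEMPT$(\varepsilon,j)$ until it aborts.

**ATTEMPT$(\varepsilon,j)$.** Set $B=2^j$, $\iota=3j$ and $g=\sigma+\varepsilon$. Let $N(s,a)$ be the largest element of $\{0,1,2,4,\dots,B^2\}$ that does not exceed the number of visits to $(s,a)$ in this attempt. For episodes $k=1,2,\dots$:

1. With $(r_i,s_i')$ the first $N(s,a)$ outcomes of $(s,a)$ in this attempt, define
$$Q_u(s,a)=g-1+\operatorname{lcb}\big((1-r_i+u(s_i'))_i\big),\qquad \hat{\mathcal T}u(s)=\big(\min_aQ_u(s,a)\big)_+.$$
2. Starting from $u=0$, replace $u$ by $\hat{\mathcal T}u$ until $\hat{\mathcal T}u\le u+\varepsilon/8$. Abort as soon as $\max u>B$.
3. Let $\pi(s)$ be the first action minimizing $Q_u(s,\cdot)$. Follow $\pi$ until some $N(s,a)$ changes.
4. During step 3, let $d_k$ be the running sum of $\sigma-r_t$ over the episode. Abort as soon as $\sum_{i\le k}(d_i)_+>B$.

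Since $g\le1$, the function $\hat{\mathcal T}u$ vanishes at unvisited states, and $\pi$ takes the first action there. So only discovered states are stored. Step 2 terminates, because the iterates increase and each replacement raises one of finitely many coordinates by more than $\varepsilon/8$.

## 4. Regret Bound for SAT-CREDIT

**Theorem 1.** *Let $M$ be any MDP with $S<\infty$ states. For every $\varepsilon>0$ with $H:=H(\sigma+\varepsilon)<\infty$, and from every initial state, SAT-CREDIT satisfies*
$$\mathbb E R^\sigma\le C\,SA\Big(\frac H\varepsilon+SH+W\Big)\log^3\frac{2SAH}{\varepsilon},$$
*where $C$ is an absolute constant.*

The bound holds for all $\varepsilon$ at once. The learner therefore benefits when a modest level needs much less credit than the optimal one. The first proposition shows that the term $SAH/\varepsilon$ cannot be improved. Its construction adapts that of [12].

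**Proposition 1.** *Let $A\ge3$ and $\ell\ge b\ge4$ be integers, and let $0<\delta\le1/2$. There are a level $\sigma$ and a family of communicating MDPs with a reset action such that $S=2^{b+1}$, $\max\{D,W\}\le3\ell$ and $\Delta_*\in[\delta/18,\,2\delta/9]$, and every learner has $\mathbb ER^\sigma=\Omega(\ell SA/\Delta_*)$ on some member. This holds even if the learner knows the state space and may use randomized policies.*

*Proof.* Take a binary tree of depth $b$ with root $s_1$, and one more state $\star$. One action resets to $s_1$ from everywhere. At an inner node the other actions lead deterministically to children, both of which can be chosen. At $\star$ they give reward $1$ and lead to $s_1$ with probability $1/\ell$, staying otherwise. All remaining rewards are $0$.

There are $J=2^b(A-1)\ge32$ pairs of a leaf and a non-reset action. In the MDP $M_0$, each of them leads to $\star$ with probability $1/\ell$ and stays otherwise. In $M_i$, $1\le i\le J$, this probability is raised to $1/(\ell(1-\delta))$ for pair $i$. Every policy reaches $s_1$ within $b+2\ell$ expected steps, and $D\le 1+b+\ell$.

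Let $\psi(x)=\ell/(b+2\ell-\ell x)$, so that $1/9\le\psi'\le4/9$ on $[0,1/2]$. In $M_i$ we have $\rho^*=\psi(\delta)$. Set $\sigma=\psi(\delta/2)$.

For a possibly randomized policy $\pi$, let $m_i(\pi)$ be the expected number of uses of pair $i$ in $M_0$, starting from $s_1$, before $\star$ is reached. Then $\sum_im_i\le\ell$. By coupling, the corresponding number for pair $i$ in $M_i$ is at most $m_i$.

If $\pi$ does not reach $\star$ almost surely in $M_i$, its gain is $0$. Otherwise the success probabilities of the leaf actions it uses have expected sum $1$, so it needs at least $b+\ell-2\delta m_i$ expected steps to reach $\star$. A stay at $\star$ earns at most $\ell$ in expectation. Hence $m_i\le\ell/8$ implies that the gain in $M_i$ is at most $\psi(\delta/4)\le\sigma-\delta/36$. For each $\pi$, this applies to all but at most $8\le J/4$ indices.

Let $T=\lfloor J\ell/(32\delta^2)\rfloor$. Each use of pair $i$ contributes at most $4\delta^2/\ell$ to the Kullback–Leibler divergence of $M_0$ from $M_i$. By Pinsker's and Jensen's inequalities, the total variation distance over $T$ steps, averaged over $i$, is at most $1/4$. So for $t\le T$, the probability in $M_i$ that step $t$ is charged at least $\delta/36$ averages at least $1/2$ over $i$. The average regret is at least $T\delta/72=\Omega(\ell SA/\Delta_*)$. ∎

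It is suggested in [10] that $D_W$ should be replaceable by $D$. This is impossible for a learner that is not given the state space, so a term linear in $W$ has to appear in Theorem 1.

**Proposition 2.** *Let $A=2$ and $\sigma=1/2$. Consider a learner that is not given the state space and has $\mathbb ER^\sigma<\infty$ on all finite communicating MDPs with $\rho^*>\sigma$. There is a number $D_0$ with the following property. For every $w\ge D_0$ divisible by $4$, some two-state MDP with $D=D_0$ and $D_W=W=w$ forces $\mathbb ER^\sigma\ge w/32$. Its gaps $\Delta_*$ and $\Delta^\pm$ do not depend on $w$.*

*Proof.* Let $R_0$ be the expected regret in the MDP with a single state $x$, where actions $1$ and $2$ give rewards $1$ and $0$. There, action $2$ is used at most $2R_0$ times in expectation. Set $D_0=8R_0+4$.

Add a state $y$, entered from $x$ with probability $1/w$ under action $1$ and $1/D_0$ under action $2$. At $y$, one action returns to $x$ with reward $1$, and the other stays with reward $0$. The two assignments of these roles give two MDPs with the stated parameters. Their policies have gains $1$, $1/(D_0+1)$ and $0$.

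Until $y$ is visited, all three MDPs look the same to the learner. For $t\le w/4$, the probability that $y$ has been visited by step $t$ is at most $t/w+2R_0/D_0\le1/2$. Every policy has gain $0$ in one of the two new MDPs. Their expected regrets therefore sum to at least $\frac w4\cdot\frac12\cdot\frac12$. ∎

Combining Theorem 1 with Lemma 1 gives the comparison with (1).

**Corollary 1.** *SAT-CREDIT has bounded expected $\sigma$-regret in every finite MDP with $\min_s\rho^*(s)>\sigma$. If the MDP is also communicating and $S\ge2$, then*
$$\mathbb ER^\sigma=\tilde O\big(DSA/\Delta_*+S^2AD_W\big).$$

The hypothesis is necessary up to the case of equality. Indeed, $\rho^*(s_t)$ is a supermartingale under any learner. If $\rho^*(s_1)<\sigma$, every step therefore costs at least $\sigma-\rho^*(s_1)$ in expectation.

### 4.1. Proof of Theorem 1

We show that no attempt is expensive, and that an attempt with a sufficient budget is likely to last forever.

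**Lemma 4.** *In any finite MDP and from any state, the expected $\sigma$-regret of ATTEMPT$(\varepsilon,j)$ is at most $2^j+1+12jSAW$.*

*Proof.* Each $N(s,a)$ changes at most $2j+1$ times, so there are at most $1+SA(2j+1)\le4jSA$ episodes. By step 4, $\sum_k(d_k)_+\le B+1$ at all times. Stop the attempt at a finite horizon, apply Lemma 2 to each episode, and let the horizon tend to infinity. ∎

**Lemma 5.** *Let $H=H(\sigma+\varepsilon)<\infty$ and*
$$2^j\ge36000\,j^2SAH(1/\varepsilon+S).\tag{2}$$
*Then, from any state, ATTEMPT$(\varepsilon,j)$ never aborts with probability at least $7/8$.*

Lemma 5 is proved in Appendix B. For the theorem, round $\varepsilon$ down to a power of two, which does not increase $H$. Let $j_0$ be the first $j$ satisfying (2). Then (2) holds for all $j\ge j_0$, and
$$j_0=O\big(\log(2SAH/\varepsilon)\big),\qquad 2^{j_0}=O\big(j_0^2\,SAH(1/\varepsilon+S)\big).$$
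Every phase $j\ge j_0$ includes the margin $\varepsilon$. Once started, such a phase is completed with probability at most $1/8$. By Lemma 4,
$$\mathbb ER^\sigma\le\sum_{j\ge1}8^{-(j-j_0)_+}\,j\,(2^j+1+12jSAW)=O\big(j_02^{j_0}+j_0^3SAW\big).\qquad∎$$

## 5. The Countable Case

With infinitely many states, communication alone does not suffice.

**Proposition 3.** *Let $A=2$ and $\sigma=7/8$. Every learner has $\mathbb ER^\sigma=\infty$ on some countable deterministic MDP with $\rho^*=1$ in which all states are reachable from each other.*

*Proof.* For $k\ge1$, lock $k$ is a row of $k+1$ states. In each of them, one action advances along the row, leading from the last state to $s_1$. The other action leads to the start of lock $k+1$. At $s_1$, one action stays with reward $1$ and the other leads to the start of lock $1$. All other rewards are $0$. Assign the roles of the actions by independent fair coins.

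Any strategy leaves $s_1$ in its first step with probability $1/2$. It then passes some lock with probability at most $\sum_{k\ge1}2^{-k-1}=1/2$. So with probability at least $1/4$ it never earns a reward.

Apply this to the strategy that imitates the learner before step $t$ and then follows $\pi_t$ forever. It shows that step $t$ has expected charge at least $7/8-3/4$, averaged over the coins. By the reverse Fatou lemma, the expected regret per step has upper limit at least $1/8$ on some MDP of the family. ∎

From now on we make the assumption of [13]: a known action *reset* leads from every state to the initial state $s_1$. Its reward is $0$.

Let $K\ni s_1$ be finite, and write $n_K=|K|+1$. A policy is *confined to $K$* if it resets at every state outside $K$. Let $\operatorname{dist}_K(x)$ be the least expected time in which such a policy reaches $x$ from $s_1$.

Let $M_K$ be the MDP on $K\cup\{\bot\}$ in which transitions leaving $K$ go to $\bot$, and every action at $\bot$ resets. Let $M_{K,\lambda}$ be $M_K$ with each action replaced by a reset with probability $\lambda$. The learner can simulate both inside $M$.

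**Definition 3** ([13], in the form given in [7]). For $L\ge1$, let $K_0=\{s_1\}$ and $K_{i+1}=\{x:\operatorname{dist}_{K_i}(x)\le L\}$. The set of *incrementally $L$-controllable states* is $\mathcal S_L=\bigcup_iK_i$.

The uniformly random policy visits each state of $\mathcal S_L$ within $2L$ steps with probability at least $A^{-2L}/2$. Hence $\mathcal S_L$ is finite, and $\mathcal S_L=\{x:\operatorname{dist}_{\mathcal S_L}(x)\le L\}$. We write $\rho_L$ for the best gain from $s_1$ of a policy confined to $\mathcal S_L$. Both $\mathcal S_L$ and $\rho_L$ are nondecreasing in $L$.

### 5.1. Algorithm SAT-LOCAL

Fix $\eta\in(0,1]$ and let $\kappa=\eta/7$. The algorithm guesses a radius, discovers a set $K$, and tries to satisfice within $K$. A wrong guess may produce a set whose absorption time is arbitrarily large, and this must not enter the bound. Version (a) controls the absorption time by random resets. Version (b) tests a deterministic policy before committing to it.

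**Algorithm 2: SAT-LOCAL**

For phases $j=1,2,\dots$, set $B=2^j$ and $\iota=3j$. For each $\varepsilon$ as in Algorithm 1 and each $L=(1+\kappa)^i\le B$ with $i\ge0$, run DISCOVER. If it returns a set $K$, run the following until it aborts:

- in version (a), ATTEMPT$(\varepsilon,j)$ on $M_{K,\lambda}$ with $\lambda=jn_KA/B$;
- in version (b), AUDIT.

**DISCOVER.** Start with $K=\{s_1\}$. Each state of $K$ has a *route*, which is a policy for reaching it from $s_1$. To sample $(s,a)$, reset, follow the route to $s$, and play $a$. Repeat the following, and abort if more than $B$ steps would be needed.

1. Bring the number of samples of each pair in $K\times\mathcal A$ up to $m=\lceil144\,n_KL^2\iota/\kappa^2\rceil$.
2. If some $x\notin K$ has $\operatorname{dist}_K(x)\le(1+\kappa)L$ in the empirical model, add one such $x$ to $K$, with an empirically optimal policy as its route. Otherwise return $K$.

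**AUDIT.** Let $\alpha=\varepsilon/n_K$. Abort if steps 1–3 are not completed within $B$ time steps.

1. Take $m=\lceil192^2n_KL^2\iota/\alpha^2\rceil$ fresh samples of each pair in $K\times\mathcal A$. Form the empirical model $(\hat r,\hat p)$ of $M_K$, which is exact at $\bot$.
2. Find a policy $\pi$, a state $z\in K$ and functions $u,v:K\cup\{\bot\}\to[0,12L]$ such that, with $a=\pi(s)$,
$$\sigma+\tfrac34\varepsilon-\hat r(s,a)+\hat p_{s,a}u\le u(s)\ \text{ for all }s,\qquad\tfrac34\alpha+\hat p_{s,a}v\le v(s)\ \text{ for }s\ne z.\tag{3}$$
Abort if there are none.
3. For each $s\in K$, reset, follow the route to $s$, and then follow $\pi$ until $z$ is reached.
4. Follow $\pi$. Abort when the sum of $\sigma-r_t$ over this step exceeds $B$.

All time steps of DISCOVER and of steps 1–3 of AUDIT are charged $1$. A returned set satisfies $B\ge|K|Am\ge jn_KA$, so $\lambda\le1$. In $M$, the policies of version (a) are randomized stationary policies whose only randomization is the reset.

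### 5.2. Regret Bounds for SAT-LOCAL

**Theorem 2.** *Let $M$ be a countable MDP with a reset action. Let $L\ge1$ satisfy $\Delta:=\rho_L-\sigma>0$, and put $n=|\mathcal S_{(1+\eta)L}|$ and $\Lambda=\log(2nAL/\Delta)$. The two versions of SAT-LOCAL satisfy*
$$\text{(a)}\quad\mathbb ER^\sigma\le C_\eta\Big(\frac{nAL}{\Delta}+n^2AL^3\Big)\Lambda^4,\qquad\qquad\text{(b)}\quad\mathbb ER^\sigma\le C_\eta\,\frac{n^4AL^3}{\Delta^2}\,\Lambda^4,$$
*where $C_\eta$ depends only on $\eta$.*

In the MDPs of Proposition 1, all states belong to $\mathcal S_{2\ell}$. So the term $nAL/\Delta$ in (a) is optimal up to logarithms.

The proof uses two lemmas, which are proved in Appendix C. Call $K$ *suitable* if $\mathcal S_L\subseteq K\subseteq\mathcal S_{(1+\kappa)^2L}$ and all its routes have expected length at most $2L$. In that case every state of $K$ can be reached from every state of $M_K$ within $3L$ expected steps. Hence $M_K$ has a constant optimal gain $\rho\ge\rho_L$. A solution $h$ of its optimality equation attains its maximum in $K$, because $h(\bot)=h(s_1)-\rho$. Lemma 1 then gives
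$$0\le\max h-h\le3L.\tag{4}$$

**Lemma 6.** *If $n\ge|\mathcal S_{(1+\kappa)^2L}|$ and $B\ge C_\eta\,jn^2AL^3$ for a large enough $C_\eta$, then DISCOVER returns a suitable set with probability at least $15/16$.*

**Lemma 7.** *For every $K$, the expected $\sigma$-regret of AUDIT is at most $5(B+1)$. If $K$ is suitable, $\rho_L\ge\sigma+2\varepsilon$ and $B\ge Cjn_K^4AL^3/\varepsilon^2$ for a large enough absolute constant $C$, then AUDIT never aborts with probability at least $7/8$.*

*Proof of Theorem 2.* Round $L$ up to a power of $1+\kappa$, keeping $n$ and $\Delta$ unchanged. Since $(1+\kappa)^3\le1+\eta$, we then have $|\mathcal S_{(1+\kappa)^2L}|\le n$ and $\rho_L\ge\sigma+\Delta$. Let $\varepsilon$ be the power of two in $(\Delta/4,\Delta/2]$.

We first bound the cost of a phase. For any $K$, the absorption time of $M_{K,\lambda}$ is at most $1/\lambda$. By Lemma 4, an attempt in version (a) therefore costs at most $13B+1$. Lemma 7 covers version (b). In both versions, phase $j$ has expected regret $O_\eta(j^22^j)$, conditionally on being started.

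Now consider the guess $(\varepsilon,L)$ in version (a), and let $K$ be suitable. By (4), random resets increase the left-hand side of the credit inequality for $\max h-h$ by at most $\lambda(1+3L)\le4\lambda L$. If $4\lambda L\le\varepsilon$, it follows that $H(\sigma+\varepsilon)\le3L$ in $M_{K,\lambda}$. This condition on $\lambda$, and those of Lemmas 5 and 6, all hold once
$$2^j\ge C'_\eta\,j^2\big(nAL/\Delta+n^2AL^3\big).$$
In version (b), the conditions of Lemmas 6 and 7 hold once $2^j\ge C'_\eta\,j^2n^4AL^3/\Delta^2$.

Let $j_0=O_\eta(\Lambda)$ be the first phase satisfying the respective inequality. From $j_0$ on, a started phase is completed with probability at most $1/16+1/8<1/4$. Thus
$$\mathbb ER^\sigma\le\sum_j4^{-(j-j_0)_+}\,O_\eta(j^22^j)=O_\eta(j_0^22^{j_0}).\qquad∎$$

**Corollary 2.** *Both versions have bounded expected $\sigma$-regret in every countable MDP with a reset action and $\rho^*(s_1)>\sigma$.*

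*Proof.* For some $T$, some strategy earns more than $\sigma(T+1)$ in expectation over $T$ steps. This remains true if it only resets after first leaving a sufficiently large finite set $K$ of reachable states. Appending a reset and repeating gives gain above $\sigma$ in $M_K$. Hence some policy confined to $K$ has gain above $\sigma$.

If $s\in\mathcal S_L$ and $p(x|s,a)>0$, then $\operatorname{dist}_{\mathcal S_L}(x)<\infty$. By induction along paths, every reachable state lies in some $\mathcal S_L$. So $K\subseteq\mathcal S_L$ and $\rho_L>\sigma$ for large $L$. ∎

## 6. Conclusion

Table 1 collects the results. None of the upper bounds requires the state space as an input.

**Table 1.** Expected $\sigma$-regret, up to logarithmic factors.

| MDP | Upper bound | Worst-case lower bound |
|---|---|---|
| finite, $H=H(\sigma+\varepsilon)<\infty$ | $SA(H/\varepsilon+SH+W)$ | $SAH/\varepsilon$; linear in $W$ |
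| finite, communicating | $DSA/\Delta_*+S^2AD_W$ | $DSA/\Delta_*$; linear in $D_W$ |
| countable with reset, version (a) | $nAL/\Delta+n^2AL^3$ | $nAL/\Delta$ |
| countable with reset, version (b) | $n^4AL^3/\Delta^2$ | $nAL/\Delta$ |
| countable, communicating, no reset | none possible | $\infty$ |

We have not shown that the terms independent of the margin are optimal, and the case of zero margin is not covered. It also remains open whether deterministic policies can attain the rate of Theorem 2(a), and whether the search over policies in AUDIT can be made efficient.

## Appendix A: Useful Results

### A.1. Concentration Inequalities

Since $\mathrm e^x\le1+x+x^2$ for $|x|\le1$, a random variable $Y$ with $\theta|Y-\mathbb EY|\le1$ satisfies
$$\mathbb E\mathrm e^{\theta Y}\le\exp\big(\theta\,\mathbb EY+\theta^2\operatorname{Var}Y\big).\tag{5}$$
Ville's inequality states that a nonnegative supermartingale starting at $1$ ever reaches $c$ with probability at most $1/c$.

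Let $\hat p$ be the empirical distribution of $m$ samples from a distribution $p$ on a countable set. Then $\mathbb E\|\hat p-p\|_2\le m^{-1/2}$, and changing one sample changes this norm by at most $\sqrt2/m$. By McDiarmid's inequality, $\|\hat p-p\|_2\le2\sqrt{\iota/m}$ with probability at least $1-\mathrm e^{-\iota}$. On this event, Cauchy–Schwarz gives
$$|(\hat p-p)\varphi|\le2b\sqrt{k\iota/m}\tag{6}$$
simultaneously for all $\varphi$ with values in $[0,b]$ that are constant outside some set of $k$ states.

### A.2. Proof of Lemma 3

1. We may assume $\mu=\mathbb EX_1>0$. Put $y_i=X_i/\mu-1$ and $F(t)=\sum_i\log(1+ty_i)$. Let $t_*$ maximize $F$ on $[0,1]$, and set $w_i=1/(1+t_*y_i)$. Optimality gives $t_*F'(t_*)\ge0\ge(1-t_*)F'(t_*)$. Hence
$$\sum_iw_i=N-t_*F'(t_*)\le N,\qquad\sum_iw_iX_i=\mu\big(N+(1-t_*)F'(t_*)\big)\le N\mu.$$
As $\sum_i\log w_i=-F(t_*)$, we get $\operatorname{lcb}(X)\le\mu$ whenever $F(t_*)\le\iota$.

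For $t=(Nt_*+t')/(N+1)$ with $t'\in[0,1]$, we have $1+ty_i\ge\frac N{N+1}(1+t_*y_i)$. Therefore
$$\int_0^1\mathrm e^{F(t)}\,dt\ge \frac{\mathrm e^{F(t_*)}}{\mathrm e(N+1)}.$$
The integral has expectation $1$, and Markov's inequality gives the claim.

2. Let $w$ be feasible and put $t_i=\theta(x_i-\mu)\in[-\frac12,\frac12]$. Then
$$w_i(1+t_i)-1\ge\log w_i+\log(1+t_i)\ge\log w_i+t_i-t_i^2.$$
Summing yields $\sum_iw_it_i\ge\sum_i(t_i-t_i^2)-\iota$. Also $\sum_iw_i\ge N+\sum_i\log w_i\ge N-\iota$. Insert both into $\sum_iw_ix_i=\mu\sum_iw_i+\theta^{-1}\sum_iw_it_i$ and use $\mu\le1/\theta$. ∎

## Appendix B: Analysis of SAT-CREDIT

This appendix proves Lemma 5. Set
$$\beta=\frac1{400H},\qquad\theta=\varepsilon\beta,\qquad G=1200\,\iota H(1/\varepsilon+S).$$
Condition (2) then reads $B\ge10jSAG$. It implies $j\ge17$ and $B\ge\max\{H,1/\varepsilon,4jSA\}$.

Let $\mathcal Tu(s)=\big(\min_a\{g-r(s,a)+p_{s,a}u\}\big)_+$. The iterates of $\mathcal T$ from $0$ increase and stay below every credit function. Their limit $u^*$ satisfies $\mathcal Tu^*=u^*$ and $0\le u^*\le H$.

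### B.1. The Empirical Model

Generate the outcomes of each state-action pair in advance as an i.i.d. sequence. For a given pair, put $X_i=1-r_i+u^*(s_i')$ and $\xi_i=X_i-\mathbb EX_i$. Call its first $N$ outcomes *good* if
$$\operatorname{lcb}(X_1,\dots,X_N)\le\mathbb EX_1,\tag{7}$$
$$\frac1N\sum_i(\xi_i-2\theta\xi_i^2)\ge-6\theta\,\mathbb E\xi_1^2-\frac\iota{\theta N},\tag{8}$$
$$|\hat p(y)-p(y)|\le\sqrt{2p(y)\iota/N}+\iota/N\quad\text{for all states }y.\tag{9}$$
By Lemma 3, (7) fails with probability at most $\mathrm e(B^2+1)\mathrm e^{-\iota}$. Apply (5) to $2\theta\xi_i^2-\xi_i$, whose absolute value is at most $2|\xi_i|\le4H$. With Markov's inequality, this shows that (8) fails with probability at most $\mathrm e^{-\iota}$. By Bernstein's inequality, (9) fails with probability at most $2S\mathrm e^{-\iota}$. There are at most $SA(2j+1)\le B$ relevant triples $(s,a,N)$.

Consider an episode in which all samples used in step 1 are good. This property is determined at the start of the episode. By (7), $\hat{\mathcal T}u^*\le\mathcal Tu^*=u^*$. Since $\hat{\mathcal T}$ is monotone, all iterates in step 2 stay below $u^*$. So step 2 does not abort, and both its output $u$ and $f:=u^*-u$ have values in $[0,H]$.

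Fix a state $s$. Write $r$, $p$ and $N$ for the quantities belonging to $(s,\pi(s))$, and let $N^+=\max\{N,1\}$. Let $V_u$ and $V_f$ be the variances of $u$ and $f$ under $p$, and put $V=\varepsilon+\varepsilon V_u+V_f$. We claim that
$$g-r+pu\le u(s)+\omega,\qquad\text{where }\ \omega:=\frac\varepsilon8+24\beta V+\frac G{N^+}.\tag{10}$$

Let $x_i=1-r_i+u(s_i')$ and $\mu=1-r+pu$. Since $Q_u(s,\pi(s))\le u(s)+\varepsilon/8$, it suffices to show $\mu-\operatorname{lcb}(x)\le24\beta V+G/N^+$. For $N=0$ this follows from $\mu\le2H\le G$.

For $N\ge1$, let $\bar f=f-pf$ and $\varphi=\bar f+2\theta\bar f^2$. Then $x_i-\mu=\xi_i-\bar f(s_i')$. Lemma 3 with $b=2H$, together with (8), gives
$$\mu-\operatorname{lcb}(x)\le6\theta\,\mathbb E\xi_1^2+\hat p\varphi+\frac{3\iota}{\theta N}.$$
Here $\mathbb E\xi_1^2\le3(1+V_u+V_f)$. Moreover, $p\varphi=2\theta V_f$ and $|\varphi|\le2|\bar f|\le2H$. By (9) and Cauchy–Schwarz,
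$$\hat p\varphi\le2\theta V_f+\sqrt{\frac{8S\iota V_f}N}+\frac{2SH\iota}N\le(2\theta+4\beta)V_f+\frac{202\,SH\iota}N.$$
Altogether, $\mu-\operatorname{lcb}(x)\le18\theta(1+V_u)+(20\theta+4\beta)V_f+G/N$. This proves (10).

### B.2. The Deficit of an Episode

We cancel the variance in (10) with a quadratic potential. First, (10) implies
$$H-u(s)\le p(H-u)+1+\omega,\qquad f(s)\le pf+\omega.\tag{11}$$
For the second inequality, note that $f(s)=0$ if $u^*(s)=0$. Otherwise $u^*(s)\le g-r+pu^*$, and we combine this with (10).

If $\chi$ has values in $[0,H]$ and $\chi(s)\le p\chi+c$ with $c\ge0$, then $\chi(s)^2-(p\chi)^2\le2Hc$. Equivalently,
$$p(\chi^2)-\chi(s)^2\ge\operatorname{Var}_p\chi-2Hc.\tag{12}$$
Define
$$\Phi=u-\frac{\varepsilon(H-u)^2+f^2}{8H},\qquad Y_t=\sigma-r_t+\Phi(s_{t+1})-\Phi(s_t).$$
The values of $\Phi$ lie in $[-H/4,H]$. Condition on the past and on $s_t=s$. By (10)–(12),
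$$\mathbb EY_t\le-\varepsilon+\omega+\frac{\varepsilon(1+\omega)+\omega}4-\frac{\varepsilon V_u+V_f}{8H}\le-\frac{5\varepsilon}8+\frac{3\omega}2-\frac V{8H}.$$
The potential $\Phi$ is the sum of a $\frac54$-Lipschitz function of $u$ and a $\frac14$-Lipschitz function of $f$. Hence $\operatorname{Var}Y_t\le5(1+V_u+V_f)$, so that $\theta\operatorname{Var}Y_t\le5\beta V$. Substituting $\omega$ and using $41\beta\le1/(8H)$, we obtain
$$\mathbb EY_t+\theta\operatorname{Var}Y_t\le-\frac{7\varepsilon}{16}+\frac{3G}{2N^+}\le c_t,\qquad c_t:=\begin{cases}2G/N^+&\text{if }N<B^2,\\0&\text{if }N=B^2.\end{cases}$$
The second case uses $G\le B/10$ and $1/B\le\varepsilon$.

By (5), $\exp\big(\theta\sum_t(Y_t-c_t)\big)$ is a supermartingale during the episode. By Ville's inequality, except with conditional probability $\mathrm e^{-\iota}$,
$$d_k\le\sum_tc_t+\frac\iota\theta+2H\le\sum_tc_t+G\tag{13}$$
at all times of the episode, even if the episode never ends.

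### B.3. Summing over Episodes

While $N(s,a)$ has a given value below $B^2$, the pair $(s,a)$ is played at most $N^+$ times. Over the whole attempt we thus have $\sum_tc_t\le2G\cdot SA(2j+1)\le6jSAG$. There are at most $4jSA$ episodes. If all samples are good and (13) holds in every episode, then
$$\sum_k(d_k)_+\le10jSAG\le B$$
at all times, and the attempt never aborts. The probability that this fails is at most
$$B\big(\mathrm e(B^2+1)+2S+2\big)\mathrm e^{-\iota}\le10\,(8/\mathrm e^3)^j<1/8.\qquad∎$$

## Appendix C: Details for the Proof of Theorem 2

In both proofs, the recorded samples are generated in advance, independently of the transitions made while traveling.

### C.1. Proof of Lemma 6

Put $L'=(1+\kappa)^2L\le2L$. Except with probability $nAB\mathrm e^{-\iota}\le1/32$, inequality (6) holds for all pairs in $\mathcal S_{L'}\times\mathcal A$ and all $m\le B$. Condition on such samples, and ignore the time limit for the moment. As long as $K\subseteq\mathcal S_{L'}$, the assumption on $B$ ensures $m\le B$.

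Suppose $K\subseteq\mathcal S_{L'}$ and $x\notin K$. In either the true or the empirical model, let $v(y)$ be the least expected time from $y$ to $x$ among policies confined to $K$. The function $v$ is constant outside $K\cup\{x\}$, and $v\le1+v(s_1)$.

If $v(s_1)\le(1+\kappa)L$, then $v\le3L$, and (6) bounds all one-step errors for $v$ by $\kappa/2$. Run the minimizing policy in the *other* model. There, $v$ decreases by at least $1-\kappa/2$ per step in expectation until $x$ is reached. This therefore takes at most $v(s_1)/(1-\kappa/2)\le(1+\kappa)v(s_1)$ expected steps.

Passing from the empirical to the true model, each added state has a route of expected length at most $L'$. By induction, $K\subseteq\mathcal S_{L'}$ throughout. Passing from the true to the empirical model, no $x\notin K$ has $\operatorname{dist}_K(x)\le L$ when $K$ is returned. Induction over the sets $K_i$ of Definition 3 gives $\mathcal S_L\subseteq K$.

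In total, $O_\eta(jn^2AL^2)$ samples are taken, each within $4L$ expected steps. By Markov's inequality, the time limit is exceeded with probability at most $1/32$. ∎

### C.2. Proof of Lemma 7

**Cost.** Steps 1–3 cost at most $B$. Given $\pi$ and $z$, let $q$ be the minimum over $s\in K$ of the probability that $\pi$ reaches $z$ from $s$ within $B$ steps. Step 3 is passed with probability at most $q$. If $q>0$, then $\pi$ has a single recurrent class in $M_K$, this class contains $z$, and $W(\pi)\le(B+1)/q$. By Lemma 2, step 4 contributes at most
$$q\big(B+1+3(B+1)/q\big)\le4(B+1).$$

**Existence of a solution.** Let $K$ be suitable, and let $\rho\ge\sigma+2\varepsilon$ and $h$ be as in (4). Define
$$\operatorname{gap}(s,a)=\rho+h(s)-r(s,a)-p_{s,a}h\ge0,$$
and let $\pi^\circ$ use only actions of gap $0$. In a recurrent class of $\pi^\circ$, some state $z$ has stationary probability at least $1/n_K$, and hence mean return time at most $n_K$. We may take $z\in K$, since $\bot$ is always followed by $s_1$.

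Let $v(s)$ be the least expected cost of reaching $z$ from $s$, where a step costs $\operatorname{gap}+\alpha$ and $v(z)=0$. Along a trip of expected length at most $3L$, the gaps sum to at most $6L$ in expectation, by telescoping and (4). Thus $v\le9L$.

Let $\pi$ be optimal for this shortest path problem outside $z$, and set $\pi(z)=\pi^\circ(z)$. Under $\pi$,
$$\operatorname{gap}+\alpha+pv=v\ \text{ outside }z,\qquad\operatorname{gap}+pv\le\alpha n_K=\varepsilon\ \text{ at }z.$$
The bound at $z$ follows by comparison with a return trip under $\pi^\circ$. The function $u=v+\max h-h$ has values in $[0,12L]$ and satisfies
$$\rho-r+pu-u=\operatorname{gap}+pv-v\le\varepsilon.$$
So (3) holds in the true model with both factors $\frac34$ replaced by $1$.

**Success.** By (6) and Hoeffding's inequality, the following holds except with probability $1/32$. All mean rewards, and all one-step expectations of functions on $M_K$ with values in $[0,12L]$, are estimated to within $\alpha/8$. Then (3) has a solution, and every solution satisfies
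$$\sigma+\varepsilon/2-r+pu\le u\ \text{ everywhere},\qquad\alpha/2+pv\le v\ \text{ outside }z$$
in the true model.

By the second inequality, $\pi$ reaches $z$ within $24L/\alpha$ expected steps. Steps 1–3 therefore take $O(jn_K^4AL^3/\varepsilon^2)$ expected time, and they exceed $B$ with probability at most $1/32$.

In step 4, the variables $Y_t=\sigma-r_t+u(s_{t+1})-u(s_t)$ have conditional mean at most $-\varepsilon/2$ and conditional range at most $13L$. By Hoeffding's lemma, $\exp(\theta\sum_tY_t)$ is a supermartingale for $\theta=4\varepsilon/(13L)^2$. An abort requires $\sum_tY_t>B-12L$. By Ville's inequality, this has probability at most $\exp(-\theta(B-12L))\le1/32$. The three failure probabilities sum to less than $1/8$. ∎
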